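# A SHORT PROOF OF THE GINÉ–ZINN LAW OF LARGE NUMBERS FOR SET-INDEXED PARTIAL SUMS

Claude

*Autonomous unpublished manuscript*

Giné and Zinn characterized, by a metric entropy condition, the uniform law of large numbers for set-indexed partial sums of i.i.d. centered, integrable, nondegenerate random variables. We prove their theorem in full from one induction on the number of summands, Hoeffding's inequality and the strong law on the real line.

*AMS 2020 subject classifications.* Primary 60F15; secondary 60G50.

*Key words and phrases.* Laws of large numbers, partial sum processes, metric entropy, minoration.

## 1. Introduction.

Throughout, $X$ is a real random variable with

$$EX=0,\qquad 0<E|X|<\infty, \tag{1}$$

and the $X_j$ are independent copies of $X$. For $j\in\mathbb N^d$, where $\mathbb N=\{1,2,\dots\}$, put $|j|=\max_k j_k$ and $I_{nj}=\prod_{k\le d}((j_k-1)/n,\,j_k/n]$. Consider positive Borel measures $\lambda_n$ on $[0,1]^d$ such that, for some constant $0<b<\infty$,

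$$\lambda_n(I_{nj})\le b/n^d,\qquad |j|\le n,\ n\in\mathbb N. \tag{2}$$

Let $\mathcal A$ be a nonempty class of Borel subsets of $[0,1]^d$. Arbitrary subsets are allowed when the $\lambda_n$ are discrete. We study

$$\|S_{\lambda_n}(X)\|_{\mathcal A}:=\sup_{A\in\mathcal A}\Big|\sum_{|j|\le n}X_j\,\lambda_n(A\cap I_{nj})\Big|. \tag{3}$$

Bass and Pyke [2] proved a strong law for set-indexed sums under a condition on the boundaries of the sets. Giné and Zinn ([10], Theorem 2) then found the exact criterion: (3) tends to zero if and only if the entropy of $\mathcal A$ in a normalized $\ell_p$ distance is $o(n^d)$ at every scale. The criterion is the same for all $p\in[1,\infty]$, and for convergence a.s. and in probability. This note gives an elementary proof. The lower bound on $\lambda_n(I_{nj})$ assumed in [10] will not be needed.

The hard part is the necessity of the entropy condition, above all for $p=\infty$. The earlier routes known to us all begin by replacing $X$ with a special variable. In [10] this takes a separate theorem, proved by symmetrization, the contraction principle and Hoffmann-Jørgensen's inequality. One can then continue in three ways.

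(a) With random signs, one can pass to a convex hull and invoke the proof of Lemma 4 of Vapnik and Červonenkis [15]. This is the argument of [10].

(b) With normal variables, Sudakov's minoration settles $p=2$ ([10], Remark 1). To reach $p=\infty$ one adds a count of the ways in which two vectors that are close in $\ell_2$ can be far apart in a few coordinates. For independence of $p$ in the Glivenko–Cantelli setting, see [8].

(c) With random signs, one can bound the fat-shattering dimension and apply an entropy theorem of Rudelson and Vershynin [13]. See [9] for this combination and [1] for recent entropy bounds in terms of that dimension.

Lemma 1 below replaces both stages. It bounds the $\ell_\infty$ entropy directly by the expected supremum for the given $X$, and its proof only slices along a coordinate and sums a geometric series. No symmetrization, comparison inequality, Gaussian process or combinatorial dimension is involved. The preliminary theorem of [10] becomes a corollary.

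The slicing has precedents. Induction over coordinates is familiar from Sauer's lemma [14]. When $X$ is a random sign, the level $c$ at which we center the slices is the prediction of the minimax forecaster for static experts, whose regret is the Rademacher average. That forecaster goes back to Cover [7], Chung, and Cesa-Bianchi et al. [4]; see also [5], and [6] for an exposition and an extension to real outcomes. Describing a function by the errors of a predictor is also an established device in online learning ([3], [12]). What we add is the use of this level to cover by cubes, and a choice of level that works for every law satisfying (1). We have not found Lemma 1 in the literature. No result from prediction theory is used.

We now fix notation. All that matters about $\mathcal A$ is contained in the sets

$$T_n:=\big\{\big(n^d\lambda_n(A\cap I_{nj})\big)_{|j|\le n}:A\in\mathcal A\big\}\subset[0,b]^{n^d}.$$

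For $1\le p\le\infty$ and $\tau>0$, let $N_{\lambda_n,p}(\tau,\mathcal A)$ be the least number of closed balls of radius $\tau$, centered in $T_n$, that cover $T_n$ for the distance

$$d_p(t,u)=\Big(n^{-d}\sum_{|j|\le n}|t_j-u_j|^p\Big)^{1/p}\quad(p<\infty),\qquad d_\infty(t,u)=\max_{|j|\le n}|t_j-u_j|.$$

These are the covering numbers defined in (10)–(12) of [10]. Since $d_1\le d_p\le d_\infty$,

$$N_{\lambda_n,1}(\tau,\mathcal A)\le N_{\lambda_n,p}(\tau,\mathcal A)\le N_{\lambda_n,\infty}(\tau,\mathcal A). \tag{4}$$

For a nonempty bounded set $T\subset\mathbb R^m$, let $D_\tau(T)$ be the least number of closed cubes of side $\tau$, with edges parallel to the axes, that cover $T$. Put

$$w(T):=E\sup_{t\in T}\sum_{i=1}^mX_it_i .$$

All suprema of this kind, and (3) as well, are Lipschitz functions of finitely many $X_j$. They are therefore measurable and integrable.

Besides Kolmogorov's strong law, we use Hoeffding's inequality [11]: if $\xi_1,\dots,\xi_m$ are independent and centered, with $|\xi_i|\le M$, then

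$$P\Big\{\Big|\sum_{i=1}^m\xi_i\Big|>\eta m\Big\}\le2\exp\{-\eta^2m/(2M^2)\},\qquad\eta>0. \tag{5}$$

## 2. Results and proofs.

The idea of the lemma is that $T$ can be cut into slices along its last coordinate so that the $k$th slice from the center loses at least a fixed multiple of $|k|$ from $w(T)$.

**LEMMA 1.** *Assume (1) and put $a=E|X|/2$. For $s,\tau>0$ let*

$$K=K(s,\tau):=\sum_{k\in\mathbb Z}e^{-sa\tau|k|/2}=\frac{1+e^{-sa\tau/2}}{1-e^{-sa\tau/2}}.$$

*Then every nonempty bounded set $T\subset\mathbb R^m$ satisfies*

$$D_\tau(T)\le K^m e^{s\,w(T)}. \tag{6}$$

**PROOF.** We use induction on $m$. For $m=0$ the space is a point and both sides equal 1. Let $m\ge1$, and put

$$Z=\sup_{t\in T}\sum_{i\le m}X_it_i,\qquad G=\{X_m>0\},\qquad q=P(G).$$

By (1), we have $0<q<1$, $E(X_mI_G)=a$ and $E(X_mI_{G^c})=-a$. Since $EZ=w(T)$, there is a real number $c$ such that

$$E(ZI_G)=q\,w(T)+ac,\qquad E(ZI_{G^c})=(1-q)\,w(T)-ac. \tag{7}$$

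Slice $T$ around the level $c$ and delete the last coordinate:

$$T_k:=\{(t_1,\dots,t_{m-1}):t\in T,\ |t_m-c-k\tau|\le\tau/2\},\qquad k\in\mathbb Z.$$

Consider only the nonempty slices. The variable $Z_k=\sup_{t\in T_k}\sum_{i<m}X_it_i$ has mean $w(T_k)$ and is independent of $X_m$. We claim that

$$w(T)-w(T_k)\ge a\tau|k|/2. \tag{8}$$

For $k=0$, note that $E(Z\mid X_1,\dots,X_{m-1})\ge Z_0$ because $EX_m=0$, and take expectations.

For $k\ge1$, the points of the slice have $t_m\ge c+k\tau/2$. Hence $Z\ge Z_k+(c+k\tau/2)X_m$ on $G$. Integrating over $G$ and using (7), we get

$$q\,w(T)+ac\ge q\,w(T_k)+ac+a\tau k/2.$$

For $k\le-1$, the points of the slice have $t_m\le c+k\tau/2$, so the same lower bound for $Z$ holds on $G^c$. Integrating over $G^c$, we get

$$(1-q)\,w(T)-ac\ge(1-q)\,w(T_k)-ac+a\tau|k|/2.$$

In both cases $c$ cancels, and (8) follows because $0<q<1$.

Take a cover of each $T_k$ by cubes of side $\tau$, and multiply its cubes by the interval of length $\tau$ centered at $c+k\tau$. Together the resulting cubes cover $T$. So the induction hypothesis and (8) give

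$$D_\tau(T)\le\sum_kD_\tau(T_k)\le K^{m-1}\sum_ke^{s\,w(T_k)}\le K^me^{s\,w(T)}.\qquad\square$$

We can now prove the theorem of Giné and Zinn.

**THEOREM 1.** *Let $X$ satisfy (1), let $\{\lambda_n\}$ satisfy (2), and let $\mathcal A$ be a nonempty class of Borel subsets of $[0,1]^d$ (of arbitrary subsets, if the $\lambda_n$ are discrete). These four statements are equivalent:*

(i) *$\|S_{\lambda_n}(X)\|_{\mathcal A}\to0$ a.s.;*

(ii) *$\|S_{\lambda_n}(X)\|_{\mathcal A}\to0$ in probability;*

(iii) *for some $p\in[1,\infty]$, $\;n^{-d}\ln N_{\lambda_n,p}(\tau,\mathcal A)\to0$ for all $\tau>0$;*

(iv) *for every $p\in[1,\infty]$, $\;n^{-d}\ln N_{\lambda_n,p}(\tau,\mathcal A)\to0$ for all $\tau>0$.*

**PROOF.** Dividing $\lambda_n$ by $b$ affects none of the statements, so we take $b=1$. Write $m=n^d$. With $T_n\subset[0,1]^m$ as in Section 1, and sums running over $|j|\le n$, put

$$V_n:=\|S_{\lambda_n}(X)\|_{\mathcal A}=\frac1m\sup_{t\in T_n}\Big|\sum_jX_jt_j\Big|.$$

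The implications (i) ⇒ (ii) and (iv) ⇒ (iii) are immediate. Two more close the cycle.

*Proof of* (ii) ⇒ (iv). For each $L>0$ we have $V_n\le L+m^{-1}\sum_j(|X_j|-L)^+$. Therefore

$$w(T_n)/m\le EV_n\le E\min(V_n,L)+E(|X|-L)^+.$$

Let $n\to\infty$, using (ii) and bounded convergence, and then let $L\to\infty$. As $w\ge0$, this gives $w(T_n)/m\to0$.

Choosing one point of $T_n$ in each cube of a minimal cover shows that $N_{\lambda_n,\infty}(\tau,\mathcal A)\le D_\tau(T_n)$. Hence, by Lemma 1,

$$\limsup_{n\to\infty}\frac1m\ln N_{\lambda_n,\infty}(\tau,\mathcal A)\le\ln K(s,\tau)\qquad\text{for all }s,\tau>0.$$

The right side tends to 0 as $s\to\infty$, and (iv) follows from (4).

*Proof of* (iii) ⇒ (i). This is the usual truncation and union bound, as in [10], applied directly to $X$. Fix $\eta>0$ and choose $L>0$ with $E|X|I(|X|>L)\le\eta/2$. The variables

$$Y_j=X_jI(|X_j|\le L)-E\,XI(|X|\le L)$$

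are i.i.d., centered and bounded by $M=2L$, and $E|X_j-Y_j|\le\eta$.

Let $F_n\subset T_n$ be the set of centers of a minimal cover of $T_n$ by $d_1$-balls of radius $\eta/M$. By (iii) and (4), $\ln\#F_n=o(m)$. Replacing $X_j$ by $Y_j$, and then each $t\in T_n$ by a nearest center, we obtain

$$V_n\le\frac1m\sum_j|X_j-Y_j|+\eta+\frac1m\max_{u\in F_n}\Big|\sum_jY_ju_j\Big|. \tag{9}$$

List $\mathbb N^d$ in order of nondecreasing $|j|$. The strong law then shows that the first term on the right of (9) converges a.s. to a limit at most $\eta$. By (5), the last term exceeds $\eta$ with probability at most

$$2\,\#F_n\exp\{-\eta^2m/(2M^2)\}=\exp\{-\eta^2n^d/(2M^2)+o(n^d)\},$$

which is summable in $n$. By the Borel–Cantelli lemma, $\limsup_nV_n\le3\eta$ a.s. Letting $\eta\to0$ along a sequence proves (i). $\square$

Condition (iii) does not involve $X$. We therefore recover the other main result of [10], its Theorem 1, which is the case of the next statement in which $X'$ is a random sign.

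**COROLLARY 1.** *Let $\{\lambda_n\}$ and $\mathcal A$ be as in Theorem 1, and let both $X$ and $X'$ satisfy (1). Then $\|S_{\lambda_n}(X)\|_{\mathcal A}\to0$ if and only if $\|S_{\lambda_n}(X')\|_{\mathcal A}\to0$, where either convergence may be taken a.s. or in probability.*

**REMARK 1.** Lemma 1 also gives an explicit entropy bound. Suppose that $r:=4w(T)/(\tau E|X|)>0$, and choose $s$ so that $e^{-sa\tau/2}=r/(r+2m)$. Then $K=1+r/m$, and (6) yields

$$\ln D_\tau(T)\le r+r\ln(1+2m/r).$$

The logarithm cannot be removed. Let $X$ be a random sign, let $\tau=1/2$, and let $T$ consist of the vectors in $\{0,1\}^m$ with exactly $k$ ones, $1\le k<m$. Then $r\le8k$, while $\ln D_\tau(T)=\ln\binom mk\ge k\ln(m/k)$.
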